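# A Lipschitz Construction of the Haar Distribution on the Rotation Group and on Symmetric Spaces of Compact Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Gamma$ be Haar distributed on the group $\mathcal{SO}_p$ of $p\times p$ rotations, $p\ge3$. We show that $\Gamma$ can be constructed from $p(p-1)/2$ independent standard normal variables by a map with Lipschitz constant at most $\sqrt{12/(p-2)}$ in the Frobenius norm. For large $p$, no construction from any finite number of normal variables has constant below $2.99/\sqrt p$. More generally, the uniform distribution on a compact connected symmetric space with Ricci curvature at least $\rho>0$ is a $\sqrt{3/\rho}$-Lipschitz image of the standard normal distribution. Here $3$ cannot be replaced by a universal constant smaller than $e$. For densities $e^{-V}$ with $\operatorname{Hess}V\ge-\kappa$ and $0\le\kappa<\rho/12$, the same holds with $\rho-12\kappa$ in place of $\rho$. One consequence is a dimension-free form of Gromov's waist inequality on all of these spaces, in every codimension.

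## 1. Introduction and Summary

This paper concerns the regularity with which the Haar distribution can be built from independent random variables. The classical constructions orthogonalize a matrix of normal variables – see Eaton (1983). Others proceed by recursion on the dimension, as in Stewart (1980) and Diaconis and Shahshahani (1987). Our starting point is the recursion of Eaton and Muirhead (2008), which produces a Haar matrix $\Gamma$ on the orthogonal group $\mathcal O_p$ from its first row, its first column, and a Haar matrix $\Delta$ on $\mathcal O_{p-2}$.

That recursion requires a rule for completing a unit vector in $R^{p-1}$ to an orthonormal basis. Eaton and Muirhead supply a Borel rule. A continuous one would parallelize the sphere, so it can exist only when $p-1$ is $1$, $2$, $4$ or $8$. There is also a quantitative difficulty. With the first row and column fixed, $\Gamma$ depends isometrically on $\Delta$. Hence, if each stage has its own random inputs, the output is at least as sensitive to its inputs as the $2\times2$ or $3\times3$ matrix at the bottom of the recursion. Yet Lipschitz functions of a Haar rotation fluctuate only on the scale $p^{-1/2}$ (Gromov and Milman (1983)). We ask whether some construction has a sensitivity of this order everywhere.

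To state the question precisely, write $\mathcal L(\cdot)$ for the distribution of a random object, and let $Z_m$ be standard normal in $R^m$. For a probability distribution $P$ on a compact connected Riemannian manifold $M$, set

$$\ell(P)=\inf\{L\mid \mathcal L(F(Z_m))=P\text{ for some }m\text{ and some }L\text{-Lipschitz }F:R^m\to M\}.$$

When $P$ is the normalized volume, we write $\ell(M)$. The group $\mathcal{SO}_p$ carries the metric induced by the Frobenius inner product $\operatorname{tr}(A'B)$, where a prime denotes the transpose. Since the domain of $F$ is convex, its Lipschitz constant is the same for the Frobenius distance and the geodesic distance.

**Theorem 1.1:** Let $p\ge3$, and let $X$ be standard normal in the space of $p\times p$ skew-symmetric matrices. There is a map $F$ from this space to $\mathcal{SO}_p$ such that $F(X)$ is Haar distributed, $F(gxg')=gF(x)g'$ for all $g\in\mathcal O_p$, and

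$$\|F(x)-F(y)\|\le\sqrt{\frac{12}{p-2}}\;\|x-y\|\quad\text{for all }x,y. \tag{1.1}$$

Conversely, as $p\to\infty$,

$$\ell(\mathcal{SO}_p)\ge(1-o(1))\sqrt{2e^{3/2}/p}. \tag{1.2}$$

Thus $\sqrt p\,\ell(\mathcal{SO}_p)$ lies between $2.99$ and $3.47$ for large $p$. The disconnected group $\mathcal O_p$ is obtained by giving the first row an independent random sign.

Theorem 1.1 is an instance of a result about symmetric spaces. Those with positive Ricci curvature, called spaces of compact type, include the compact connected semisimple Lie groups with bi-invariant metrics, the spheres and Grassmann manifolds of dimension at least two, and all finite products of these. Below, $\operatorname{Hess}V\ge-\kappa$ means that $V$ has second derivative at least $-\kappa$ along every unit speed geodesic.

**Theorem 1.2:** Let $M$ be a compact connected symmetric space of dimension $N$ with $\operatorname{Ric}\ge\rho>0$. Let $P$ have density proportional to $e^{-V}$, where $V$ is $C^2$, $\operatorname{Hess}V\ge-\kappa$ and $0\le\kappa<\rho/12$. Then $P=\mathcal L(F(Z_N))$ for a map $F:R^N\to M$ with Lipschitz constant at most

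$$L=\sqrt{\frac{3}{\rho-12\kappa}}. \tag{1.3}$$

Neither the dimension nor the rank of $M$ enters (1.3). The next result shows how little room for improvement there is when $V=0$.

**Theorem 1.3:**

(i) Every compact connected Riemannian manifold $M$ of dimension $N$ without boundary satisfies

$$\ell(M)\ge\frac{\operatorname{vol}(M)^{1/N}}{\sqrt{2\pi}}. \tag{1.4}$$

(ii) Equality holds in (1.4) for compact symmetric spaces of rank one. It also holds for flat tori $R^N/\Lambda$ when the orthogonal symmetries of the lattice $\Lambda$ act irreducibly on $R^N$.

(iii) If $M$ is a compact connected symmetric space whose smallest Ricci eigenvalue is $\rho>0$, then $1/6\le\rho\,\ell(M)^2\le3$. For the unit spheres $S^N\subset R^{N+1}$, $\rho\,\ell(S^N)^2\to e$ as $N\to\infty$.

For example, (ii) gives $\ell(\mathcal{SO}_3)=2\pi^{1/6}$.

A Lipschitz map carries more information than a concentration inequality. Our main application is to the level sets of an arbitrary continuous statistic.

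**Corollary 1.4:** Let $M$, $P$ and $L$ be as in Theorem 1.2. Let $t$ be a continuous map from $M$ to $R^k$, or to a closed smooth manifold of dimension $k$. Then $t$ has a value $y$ such that

$$P\{x\mid d(x,t^{-1}(y))\le r\}\ \ge\ \Pr\{\chi^2_k\le r^2/L^2\}\quad\text{for all }r>0. \tag{1.5}$$

Inequalities of this form are called waist inequalities. Gromov (2003) proved the sharp ones for spheres and for the normal distribution; see also Memarian (2011). Klartag (2017) transferred the normal case to the cube by a Lipschitz map, which is the device used here. Akopyan, Hubard and Karasev (2019) treat projective spaces, among other examples. For real valued $t$, a bound like (1.5) follows from isoperimetry. For general $k$, we know of no earlier dimension-free bound on $\mathcal{SO}_p$.

The model for Theorem 1.2 is the contraction theorem of Caffarelli (2000) for uniformly log-concave densities on $R^N$. E. Milman (2018) asked to what extent Ricci curvature can play the same role on a manifold. Fathi, Mikulincer and Shenfeld (2024) construct Lipschitz maps from a distribution on a manifold to its log-Lipschitz perturbations. Cacciatori, Shioya, Ursino and Yokota (2026) identify Gaussian limits of the classical groups in the sense of Gromov's pyramids. That result concerns the limiting laws of finite families of Lipschitz observables, whereas Theorem 1.1 produces the whole matrix exactly for each $p$.

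Our proofs rest on the observation that the Haar distribution is uniformly log-concave in exponential coordinates. This is established in Section 2, where closed geodesics are also used to control the effect of a weight $e^{-V}$. Section 3 applies Caffarelli's theorem to prove Theorem 1.2 and (1.1). Section 4 contains the waist inequality, which in turn yields the lower bounds (1.2) and (1.4). The remaining parts of Theorem 1.3 are in the Appendix.

Three limitations should be noted. The map $F$ involves an optimal transport map, and we give neither a closed form nor a running time for it. The range $\kappa<\rho/12$ is smaller than the range $\kappa<\rho$ in which Bakry and Émery (1985) obtain a logarithmic Sobolev inequality. Finally, we do not know whether (1.4) is an equality for $\mathcal{SO}_p$ when $p\ge4$.

## 2. Exponential Coordinates

We first collect some standard facts; see Helgason (1978, Chapters IV, V, VII and VIII). Let $M$ be a compact connected symmetric space with $\operatorname{Ric}\ge\rho>0$. Write $M=G/K$, where $G$ is the identity component of the isometry group and $K$ is the stabilizer of a point $o$. The group $G$ is compact and semisimple, and we regard it as a matrix group. The geodesic symmetry at $o$ induces an involution $\sigma$ of its Lie algebra, with eigenspace decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Here $\mathfrak p$ is identified with the tangent space at $o$, and

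$$[\mathfrak p,\mathfrak p]\subset\mathfrak k,\qquad[\mathfrak k,\mathfrak p]\subset\mathfrak p.$$

The metric on $\mathfrak p$ extends to an $\operatorname{Ad}(G)$-invariant inner product on $\mathfrak g$ with $\mathfrak k\perp\mathfrak p$. On each minimal $\sigma$-invariant ideal, this extension is a negative multiple of the Killing form. In particular, each map $\operatorname{ad}X=[X,\cdot\,]$ is skew-symmetric.

For $X\in\mathfrak p$, let $B_X:\mathfrak p\to\mathfrak k$ be the restriction of $\operatorname{ad}X$. Let $s_1(X),\dots,s_N(X)\ge0$ be the square roots of the eigenvalues of $B_X'B_X$. This last map is the curvature operator $Y\mapsto R(Y,X)X$, so

$$\operatorname{Ric}(X,X)=\sum_j s_j(X)^2. \tag{2.1}$$

The Riemannian exponential map is $\operatorname{Exp}X=e^X\cdot o$. Its differential at $X$ has singular values $|\sin s_j(X)|/s_j(X)$, read as $1$ when $s_j(X)=0$ (Helgason (1978, Chapter IV, Theorem 4.1)). Therefore

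$$\operatorname{Exp}:\mathfrak p\to M\quad\text{is 1-Lipschitz.} \tag{2.2}$$

Set

$$\Omega=\{X\in\mathfrak p\mid\max_j s_j(X)<\pi\},\qquad J(X)=\prod_j\frac{\sin s_j(X)}{s_j(X)}.$$

Thus $\Omega$ is the region before the first conjugate points, and $J$ is the Jacobian of $\operatorname{Exp}$ on $\Omega$.

**Proposition 2.1:** The set $\Omega$ is bounded and convex, and

$$-\log J(X)-\frac{\rho}{6}\|X\|^2$$

is a convex function on $\Omega$.

**Proof:** The symmetric matrix

$$S_X=\begin{pmatrix}0&B_X'\\B_X&0\end{pmatrix}$$

depends linearly on $X$, and its nonzero eigenvalues are the nonzero numbers $\pm s_j(X)$. Hence $\Omega=\{X\mid\|S_X\|_{\rm op}<\pi\}$ is convex. It is bounded by (2.1).

Euler's product for the sine gives, for $|s|<\pi$,

$$-\log\frac{\sin s}{s}=\frac{s^2}{6}+w(s),\qquad w(s)=\sum_{n\ge2}\frac{\zeta(2n)}{n\pi^{2n}}\,s^{2n}. \tag{2.3}$$

The function $w$ is even and convex, and $w(0)=0$. By (2.1),

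$$-\log J(X)=\tfrac16\operatorname{Ric}(X,X)+\tfrac12\operatorname{tr}w(S_X). \tag{2.4}$$

Let $S$ be symmetric with spectrum in $(-\pi,\pi)$. Jensen's inequality gives $\operatorname{tr}w(S)\ge\sum_i w(u_i'Su_i)$ for every orthonormal basis $(u_i)$, with equality for a basis of eigenvectors. So $\operatorname{tr}w(S)$ is a maximum of convex functions of $S$, and the last term of (2.4) is convex. The quadratic form $\operatorname{Ric}(X,X)-\rho\|X\|^2$ is nonnegative, so it is convex as well. This proves the proposition.

We now turn to the weight $V$. The image under $\operatorname{Exp}$ of a line that misses the origin is usually not a geodesic. The second derivative of $V$ along such a curve therefore involves the gradient of $V$, whose length may grow with the dimension. However, only a certain operator norm of the gradient is needed, and this is controlled by $\kappa$ alone.

**Proposition 2.2:** Suppose that $V$ is $C^2$ on $M$ with $\operatorname{Hess}V\ge-\kappa$, and let $\xi\in\mathfrak p$ be its gradient at $o$. Then

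$$|\langle\xi,[A,B]\rangle|\le\pi\kappa\,\|A\|\,\|B\|\quad\text{for all }A,B\in\mathfrak g. \tag{2.5}$$

**Proof:** Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ that contains $\xi$. Regard the restricted roots as vectors $\alpha\in\mathfrak a$, so that the nonzero eigenvalues of $\operatorname{ad}\xi$ are among the numbers $\pm i\langle\alpha,\xi\rangle$. For each root, the vector

$$H=2\pi\alpha/\|\alpha\|^2$$

satisfies $\operatorname{Exp}H=o$. For simply connected $M$ this is part of Helgason (1978, Chapter VII, Theorem 8.5), and the general case follows by projection.

The function $h(u)=V(\operatorname{Exp}uH)$ thus has $h(1)=h(-1)=h(0)$ and second derivative at least $-\kappa\|H\|^2$. Taylor's formula gives

$$0=h(\pm1)-h(0)\ge\pm\langle\xi,H\rangle-\tfrac12\kappa\|H\|^2.$$

Substituting for $H$, we find $|\langle\alpha,\xi\rangle|\le\pi\kappa$. Since $\operatorname{ad}\xi$ is skew-symmetric, $\|\operatorname{ad}\xi\|_{\rm op}\le\pi\kappa$. The identity $\langle\xi,[A,B]\rangle=\langle[\xi,A],B\rangle$ now gives (2.5).

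**Proposition 2.3:** Under the assumptions of Proposition 2.2, the function $V(\operatorname{Exp}X)+2\kappa\|X\|^2$ is convex on $\mathfrak p$.

**Proof:** Fix $X,Y\in\mathfrak p$. For $0\le r\le1$ put $Y_r=e^{-rX}Ye^{rX}\in\mathfrak g$, so that $\|Y_r\|=\|Y\|$. The matrix $g_r=e^{-rX}e^{r(X+uY)}$ solves $dg_r/dr=uY_rg_r$ with $g_0=I$. Iterating this equation gives

$$g_1=I+u\int_0^1Y_r\,dr+u^2\iint_{0<q<r<1}Y_rY_q\,dq\,dr+O(u^3).$$

On taking logarithms, $g_1=\exp(uA+\tfrac12u^2C+O(u^3))$, where

$$A=\int_0^1Y_r\,dr,\qquad C=\iint_{0<q<r<1}[Y_r,Y_q]\,dq\,dr.$$

Use subscripts for components in $\mathfrak k$ and $\mathfrak p$. Multiplying $g_1$ on the right by $\exp(-uA_{\mathfrak k})\exp(-\tfrac12u^2C_{\mathfrak k})\in K$ does not change $g_1\cdot o$. The Campbell–Hausdorff formula then shows that

$$g_1\cdot o=\operatorname{Exp}\Big(uA_{\mathfrak p}+\tfrac12u^2\big(C_{\mathfrak p}+[A_{\mathfrak k},A_{\mathfrak p}]\big)+O(u^3)\Big). \tag{2.6}$$

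Let $V_1(x)=V(e^X\cdot x)$, and let $\xi$ be the gradient of $V_1$ at $o$. Since $e^X$ is an isometry, $\operatorname{Hess}V_1\ge-\kappa$, so (2.5) holds for $\xi$. Also $V(\operatorname{Exp}(X+uY))=V_1(g_1\cdot o)$. By (2.6),

$$\begin{aligned}\frac{d^2}{du^2}\Big|_{u=0}V(\operatorname{Exp}(X+uY))&=\operatorname{Hess}V_1(A_{\mathfrak p},A_{\mathfrak p})+\langle\xi,[A_{\mathfrak k},A_{\mathfrak p}]\rangle+\langle\xi,C\rangle\\&\ge-\kappa\Big(\|A_{\mathfrak p}\|^2+\pi\|A_{\mathfrak k}\|\,\|A_{\mathfrak p}\|+\frac\pi2\|Y\|^2\Big).\end{aligned}$$

Now $\|A_{\mathfrak k}\|^2+\|A_{\mathfrak p}\|^2\le\|Y\|^2$, and the largest eigenvalue of the form $a^2+\pi ab$ is $\frac12(1+\sqrt{1+\pi^2})$. Since $\frac12(1+\sqrt{1+\pi^2})+\frac\pi2<4$, the second derivative is at least $-4\kappa\|Y\|^2$, as required.

## 3. The Construction

We use two published results.

(A) (Crittenden (1962).) In a simply connected compact symmetric space, the cut point along each geodesic is the first conjugate point. Hence $\operatorname{Exp}$ maps $\Omega$ diffeomorphically onto a subset of $M$ of full volume.

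(B) (Caffarelli (2000); for this formulation see also Fathi, Gozlan and Prod'homme (2020).) Let $Q$ have density proportional to $e^{-U}$ on a bounded open convex subset of $R^N$. Suppose that $U(x)-\frac a2\|x\|^2$ is convex there, with $a>0$. Then the almost everywhere unique gradient $T$ of a convex function with $\mathcal L(T(Z_N))=Q$ has a version that is $a^{-1/2}$-Lipschitz on $R^N$.

**Proof of Theorem 1.2:** The universal cover of $M$ is a compact symmetric space with the same Ricci bound. The lift of $V$ has the same Hessian bound. The covering map is 1-Lipschitz and carries the lifted distribution to $P$. We may therefore assume that $M$ is simply connected.

Let $Q$ be the distribution on $\Omega$ with density proportional to $e^{-U}$, where

$$U(X)=-\log J(X)+V(\operatorname{Exp}X).$$

By (A) and a change of variables, $\operatorname{Exp}$ carries $Q$ to $P$. By Propositions 2.1 and 2.3, (B) applies with $a=\rho/3-4\kappa$. In view of (2.2), the map

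$$F=\operatorname{Exp}\circ\,T \tag{3.1}$$

has all the required properties.

**Example 3.1 (The construction in Theorem 1.1):** On $\mathcal{SO}_p$, the tangent space at the identity is the space of skew-symmetric matrices, $\operatorname{Exp}$ is the matrix exponential, and the Ricci curvature is $\rho=(p-2)/4$. The curvature operator of $x$ is $y\mapsto-\frac14[x,[x,y]]$, where the brackets are matrix commutators. Hence $s_j(x)\le\|x\|_{\rm op}$, and the convex set

$$\Omega_0=\{x\mid\|x\|_{\rm op}<\pi\}$$

is contained in $\Omega$. The exponential maps $\Omega_0$ diffeomorphically onto the rotations that do not have $-1$ as an eigenvalue, and these have Haar probability one. So the principal logarithm of a Haar rotation has density proportional to $J$ on $\Omega_0$.

By Proposition 2.1, (B) applies to this density with $a=(p-2)/12$. Thus $F(x)=e^{T(x)}$ satisfies (1.1), and $F(X)$ is Haar distributed.

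Both the normal distribution and the law of the logarithm are invariant under $x\mapsto gxg'$ for $g\in\mathcal O_p$. The map $x\mapsto g'T(gxg')g$ is therefore another gradient of a convex function carrying the one to the other. By uniqueness and continuity it equals $T$. This proves that $F$ is equivariant.

Equivariance reduces $T$ to a map in $\lfloor p/2\rfloor$ variables. Let $D(\theta)$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-\theta_j\\\theta_j&0\end{smallmatrix}\right)$, followed by a zero if $p$ is odd. The matrix $T(D(\theta))$ commutes with every $e^{D(\eta)}$, so it equals $D(\tau(\theta))$ for some map $\tau$. The construction now takes the following form.

1. Draw a $p\times p$ matrix $W$ of independent standard normal variables, and set $X=(W-W')/2$.

2. Write $X=gD(\theta)g'$ with $g\in\mathcal O_p$.

3. Set $\Gamma=g\,e^{D(\tau(\theta))}g'$.

By keeping the first $q<p$ columns of $\Gamma$, one obtains the uniform distribution on a Stiefel manifold with the same Lipschitz bound.

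**Example 3.2 (Two weighted distributions):** The matrix Fisher distribution on $\mathcal{SO}_p$ has $V(g)=-\operatorname{tr}(A'g)$. The second derivative of $V$ along the geodesic $ge^{uy}$ at $u=0$ is

$$-\operatorname{tr}(A'gy^2)\ge-\|A\|_{\rm op}\|y\|^2.$$

So Theorem 1.2 applies when $\|A\|_{\rm op}<(p-2)/48$.

For a second example, attach a rotation to each edge of a finite box in $\mathbb Z^d$, $d\ge2$. The lattice Yang–Mills distribution has $V=-p\beta\sum_\square\operatorname{tr}g_\square$, where $g_\square$ is the oriented product of the rotations around a unit square. Along a geodesic with velocities $(y_e)$, the second derivative of $\operatorname{tr}g_\square$ is bounded in absolute value by

$$\Big(\sum_{e\in\square}\|y_e\|\Big)^2\le4\sum_{e\in\square}\|y_e\|^2.$$

Each edge lies in at most $2(d-1)$ squares, so we may take $\kappa=8(d-1)p|\beta|$. For $|\beta|<(p-2)/(384(d-1)p)$, this distribution is thus a Lipschitz image of a normal distribution, with a constant that does not depend on the box. Shen, Zhu and Zhu (2023) use the same Hessian estimate to prove a logarithmic Sobolev inequality in a wider range of $\beta$.

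## 4. Level Sets of a Continuous Statistic

The following extension of Gromov's theorem is due to Karasev and Volovikov (2013).

(C) Let $h$ be a continuous map from $S^n$ to a closed smooth manifold of dimension $k<n$. Then there is a point $y$ such that, for every $\varepsilon>0$, the $\varepsilon$-neighborhood of $h^{-1}(y)$ has at least the volume of the $\varepsilon$-neighborhood of an equatorial $S^{n-k}$.

Maps into $R^k$ are included, since $R^k$ embeds in $S^k$.

**Proposition 4.1:** Let $M$ be a compact Riemannian manifold, and let $P=\mathcal L(F(Z_m))$ for an $L$-Lipschitz map $F:R^m\to M$. Then every continuous map $t$ from $M$ to $R^k$, or to a closed smooth $k$-manifold, has a value $y$ for which (1.5) holds.

**Proof:** For $n>\max(k,m)$, define $F_n:S^n\to M$ by

$$F_n(u)=F(\sqrt n\,u_1,\dots,\sqrt n\,u_m).$$

This map is $L\sqrt n$-Lipschitz. If $U$ is uniform on $S^n$, the distribution $P_n$ of $F_n(U)$ converges weakly to $P$.

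Apply (C) to $t\circ F_n$, and take $\varepsilon=r/(L\sqrt n)$. We obtain $y_n\in t(M)$ such that, for all $r>0$,

$$P_n\{x\mid d(x,t^{-1}(y_n))\le r\}\ge\Pr\Big\{\sqrt n\,\arcsin\big((U_1^2+\dots+U_k^2)^{1/2}\big)\le r/L\Big\}.$$

The right side converges to $\Pr\{\chi_k^2\le r^2/L^2\}$.

Pass to a subsequence along which $y_n\to y\in t(M)$. Given $\delta>0$, compactness shows that $t^{-1}(y_n)$ eventually lies within distance $\delta$ of $t^{-1}(y)$. Weak convergence, applied to a closed set, then gives

$$P\{x\mid d(x,t^{-1}(y))\le r+\delta\}\ge\Pr\{\chi_k^2\le r^2/L^2\}.$$

Letting $\delta\downarrow0$ finishes the proof.

Corollary 1.4 follows at once from Theorem 1.2 and Proposition 4.1. The same proposition also gives our lower bounds, whatever the number $m$ of normal variables.

**Proof of (1.4):** Let $P$ be the normalized volume on $M$, and take $t$ to be the identity map, so that $k=N$. The set in (1.5) is then a ball of radius $r$. Let $\omega_N$ be the volume of the unit ball in $R^N$. Dividing (1.5) by $\omega_Nr^N$ and letting $r\downarrow0$ gives

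$$1/\operatorname{vol}(M)\ge(2\pi L^2)^{-N/2},$$

which is (1.4).

**Proof of (1.2):** With $N=p(p-1)/2$, the volume in the Frobenius metric is

$$\operatorname{vol}(\mathcal{SO}_p)=2^{N/2}\prod_{j=1}^{p-1}\operatorname{vol}(S^j). \tag{4.1}$$

Stirling's formula gives

$$\log\operatorname{vol}(S^j)=\frac j2\log\frac{2\pi e}{j}+O(1). \tag{4.2}$$

Since $\sum_{j<p}j\log j=N(\log p-\frac12)+O(p\log p)$, it follows that $\operatorname{vol}(\mathcal{SO}_p)^{2/N}\sim4\pi e^{3/2}/p$. Now (1.4) yields (1.2), and Theorem 1.1 is proved.

**Remark 4.1:** Measure the size of a level set on $\mathcal{SO}_p$ by the lower limit, as $r\downarrow0$, of the Haar probability of its $r$-neighborhood divided by $\omega_kr^k$. By Corollary 1.4, every continuous $k$-dimensional statistic has a level set of size at least

$$\Big(\frac{p-2}{24\pi}\Big)^{k/2}.$$

For comparison, take the equivariant statistic consisting of the first $q<p$ columns, for which $k=\sum_{j=p-q}^{p-1}j$. All of its level sets have size $\operatorname{vol}(\mathcal{SO}_{p-q})/\operatorname{vol}(\mathcal{SO}_p)$. By (4.1) and the inequality $\operatorname{vol}(S^j)\ge(2\pi/j)^{j/2}$, this is at most $(p/(4\pi))^{k/2}$. So for these $k$, the lower bound is sharp up to a universal factor per codimension.

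Other properties of the normal distribution transfer in the same way. The second part of the next result is an application of the contraction principle of E. Milman (2018).

**Corollary 4.2:** Let $M$, $P$ and $L$ be as in Theorem 1.2, and let $\mathcal L(X)=P$.

(i) Let $f$ be a $C^1$ map from $M$ to a finite-dimensional vector space, and let $\Phi$ be a real convex function on that space. Given $X$, let $Y$ be standard normal in the tangent space at $X$. Then

$$E\,\Phi\big(f(X)-Ef(X)\big)\le E\,\Phi\Big(\frac{\pi L}{2}\,df_X(Y)\Big).$$

(ii) For $\lambda\ge0$, the operator $f\mapsto-e^{V}\operatorname{div}(e^{-V}\nabla f)$ has at most $\binom{N+\lfloor L^2\lambda\rfloor}{N}$ eigenvalues in $[0,\lambda]$, counted with multiplicity.

**Proof:** Let $Z$ and $\tilde Z$ be independent standard normal vectors. The Maurey–Pisier inequality (Pisier (1986, Theorem 2.2)) states that

$$E\,\Phi\big(h(Z)-Eh(Z)\big)\le E\,\Phi\Big(\frac\pi2\,dh_Z(\tilde Z)\Big)$$

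for Lipschitz $h$. Apply it to $h=f\circ F$. Given $Z$, the vector $dF_Z(\tilde Z)$ is centered normal with covariance at most $L^2I$. Adding a conditionally independent centered normal vector raises this covariance to $L^2I$. By Jensen's inequality, this does not decrease the right side, and (i) follows.

For (ii), compose the eigenfunctions in question with $F$. They span a space of the same dimension, on which $E\|\nabla h(Z)\|^2\le L^2\lambda\,Eh(Z)^2$. By the min–max principle for the Ornstein–Uhlenbeck operator, this dimension is at most the number of Hermite polynomials in $N$ variables of degree at most $L^2\lambda$.

## Appendix

Here we prove parts (ii) and (iii) of Theorem 1.3. Throughout, $v=\operatorname{vol}(M)^{1/N}/\sqrt{2\pi}$.

**Section A.1:** Let $M$ be a compact symmetric space of rank one with $N\ge2$. (The circle is covered in Section A.2.) The group $K$ is transitive on the unit sphere of $\mathfrak p$. So the cut locus of $o$ lies at a constant distance $D$, and $J(X)=J_0(\|X\|)$ for some function $J_0$. By (2.3), $\log J_0(r)$ is a concave function of $r^2$ for $r<D$.

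**Proposition A.1:** For such a space, $\ell(M)=v$.

**Proof:** Let $R=\|Z_N\|$, and let $\Theta$ have density proportional to $r^{N-1}J_0(r)$ on $(0,D)$. Let $\psi$ be the increasing function with $\mathcal L(\psi(R))=\mathcal L(\Theta)$. The map

$$z\mapsto\operatorname{Exp}\big(\psi(\|z\|)\,z/\|z\|\big) \tag{A.1}$$

carries the normal distribution to the normalized volume. Comparing the probabilities of small balls shows that $\psi(r)/r\to v$ as $r\downarrow0$.

We claim that $\psi(r)/r$ is nonincreasing. For $c>0$, the logarithm of the ratio of the density of $\Theta$ to that of $cR$ is concave in $r^2$, with the value $-\infty$ beyond $D$. The set where this ratio exceeds one is therefore an interval. Hence

$$H(r)=\Pr\{\Theta\le r\}-\Pr\{cR\le r\}$$

is successively nonincreasing, nondecreasing and nonincreasing. Since $H(0)=H(\infty)=0$, it cannot take a negative value after a positive one. But if $r_1<r_2$ and $\psi(r_1)/r_1<c<\psi(r_2)/r_2$, then $H(cr_1)>0>H(cr_2)$. This proves the claim.

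It follows that $0\le d\psi/dr\le\psi(r)/r\le v$. These are the radial and tangential stretching factors of the map inside $\operatorname{Exp}$ in (A.1). By (2.2), the map (A.1) is $v$-Lipschitz, and (1.4) gives the reverse inequality.

For $S^N$ we have $\rho=N-1$. Proposition A.1 and (4.2) then give $\rho\,\ell(S^N)^2\to e$.

**Section A.2:** Let $M=R^N/\Lambda$, and let

$$q_t(x)=(2\pi t)^{-N/2}\sum_{\lambda\in\Lambda}e^{-\|x+\lambda\|^2/(2t)}$$

be its heat kernel. Regev and Stephens-Davidowitz (2017) proved that, for all $x$ and $y$,

$$q_t(x)^2q_t(y)^2\le q_t(0)^2\,q_t(x+y)\,q_t(x-y).$$

As they note, expansion to second order in $y$ gives

$$\operatorname{Hess}\log q_t(x)\ge\operatorname{Hess}\log q_t(0). \tag{A.2}$$

We combine (A.2) with transport along the heat flow, a method due to Kim and Milman (2012).

**Proposition A.2:** If the orthogonal symmetries of $\Lambda$ act irreducibly, then $\ell(M)=v$.

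**Proof:** By irreducibility, the right side of (A.2) is a scalar matrix. Since $q_t$ is even and solves the heat equation, the scalar is $(2/N)\,\partial_t\log q_t(0)$.

Let $\Psi_{s,t}$ be the flow of the periodic vector field $-\frac12\nabla\log q_u$ from time $u=s>0$ to time $u=t$. The heat equation is the continuity equation for this field, so $\Psi_{s,t}$ carries the density $q_s$ on $M$ to $q_t$. By (A.2) and Gronwall's inequality, $\Psi_{s,t}$ has Lipschitz constant at most $(q_s(0)/q_t(0))^{1/N}$.

The map $z\mapsto\Psi_{s,t}(\sqrt s\,z)$, taken modulo $\Lambda$, thus carries the normal distribution to $q_t$. Its Lipschitz constant is at most $(s^{N/2}q_s(0)/q_t(0))^{1/N}$. As $s\downarrow0$ and $t\to\infty$, this bound tends to $v$, and $q_t$ tends to the uniform density. By the Arzelà–Ascoli theorem, a sequence of these maps converges pointwise to a $v$-Lipschitz map, which carries the normal distribution to the uniform one. Together with (1.4), this proves the proposition.

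**Section A.3:** The upper bound in Theorem 1.3(iii) is Theorem 1.2 with $V=0$. The lower bound is the following result.

**Proposition A.3:** If $M$ is a compact connected symmetric space with smallest Ricci eigenvalue $\rho>0$, then $\ell(M)^2\ge1/(6\rho)$.

**Proof:** We use the notation of Section 2. The Ricci form is a multiple of the metric on the $\mathfrak p$-part of each minimal $\sigma$-invariant ideal. Choose such an ideal $\mathfrak g_1=\mathfrak k_1\oplus\mathfrak p_1$ for which the multiple is $\rho$. Put $n=\dim\mathfrak p_1$ and $k=\dim\mathfrak k_1$.

Let $\mathfrak a_1$ be a maximal abelian subspace of $\mathfrak p_1$, of dimension $r$. For generic $X\in\mathfrak a_1$, the kernel of $\operatorname{ad}X:\mathfrak p_1\to\mathfrak k_1$ is $\mathfrak a_1$, so $k\ge n-r$. The roots span $\mathfrak a_1$, and each positive root contributes at least one dimension to the complement of $\mathfrak a_1$ in $\mathfrak p_1$, so $n-r\ge r$. Hence $k\ge n/2$.

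Let $\Pi_0$ be the orthogonal projection of $\mathfrak g_1$ onto $\mathfrak p_1$. It commutes with $\operatorname{Ad}(K)$, so we may define a matrix valued function on $M$ by

$$\Pi(g\cdot o)=\operatorname{Ad}(g)\,\Pi_0\operatorname{Ad}(g)^{-1}.$$

Its mean under the normalized volume is symmetric and commutes with both $\operatorname{Ad}(G)$ and $\sigma$. The eigenspaces of the mean are thus $\sigma$-invariant ideals, so it equals $\frac{n}{n+k}I$. The variances of the entries of $\Pi$ therefore add up to

$$\frac{nk}{n+k}\ge\frac n3.$$

The derivative of $\Pi$ at $o$ in a direction $Y\in\mathfrak p_1$ is $[\operatorname{ad}Y,\Pi_0]$. By (2.1), its squared Frobenius norm is $2\rho\|Y\|^2$. In directions orthogonal to $\mathfrak p_1$ the derivative is zero. So the squared gradients of the entries of $\Pi$ add up to $2\rho n$ at $o$, and by equivariance at every point.

Now let $F$ be an $L$-Lipschitz map carrying a standard normal distribution to the normalized volume. Apply the Gaussian Poincaré inequality to each entry of $\Pi\circ F$ and add the results. This gives $n/3\le2\rho nL^2$, which is the assertion.
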